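# A bundle–gradient sampling method with linear storage and complexity $\tilde O(\sqrt n/\varepsilon)$ for minimizing nonsmooth convex functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maleknia and Shamsi combined bundle and Gradient Sampling (GS) techniques into a descent method that works with a bounded bundle and converges to a minimizer of any convex function that has one. Their theorem gives no rate. For general convex functions, the best complexity bounds available for bounded bundles are of order $\varepsilon^{-2}$. We redesign the improvement process of their method and pass this barrier. The new method stores a fixed number of vectors, requires no problem constants, and has the same convergence properties. It reaches accuracy $\varepsilon$ in $\mathbb R^n$ after $\tilde O(\min\{\varepsilon^{-2},\sqrt n\,\varepsilon^{-1}\})$ function and gradient evaluations in expectation. A rounded version attains the bound $\tilde O(\sqrt n/\varepsilon)$ with $O(n\ln(1/\varepsilon))$ bits of storage.

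## 1 Introduction

We study the problem

$$\min f(x)\quad\text{s.t.}\quad x\in\mathbb R^n, \tag{1}$$

where $f:\mathbb R^n\to\mathbb R$ is convex and possibly nonsmooth. An *oracle call* evaluates $f$ and one (sub)gradient at a point. In this section, $\Gamma:=MD/\varepsilon$, where $M$ is a Lipschitz constant, $D$ bounds the initial distance to a minimizer, and $\varepsilon$ is the required accuracy in function value.

The subgradient method solves (1) with $O(\Gamma^2)$ calls and stores $O(n)$ numbers. Cutting-plane methods need only $\tilde O(n)$ calls, but store about $n^2$ numbers [22, 26]. Up to logarithmic factors, every first-order method needs $\min\{\Gamma^2,n\}$ calls in the worst case [22].

Bundle methods keep their storage linear through Kiwiel's aggregation strategy [12]. Kiwiel's efficiency estimate $O(\varepsilon^{-3})$ [13] has been lowered to $O(\Gamma^2)$ for suitable variants and stepsizes [7, 16]. Restricted-memory level methods have the same order [1]. Recent faster rates rely on additional structure, such as Hölder smoothness, piecewise smoothness or growth conditions [11, 17, 18].

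The GS method [5] instead evaluates gradients at random points near the iterate. Its known complexity improvement in low dimension uses cutting planes [6]. Randomized smoothing needs only $O(n^{1/4}\Gamma)$ iterations, but still uses order $\Gamma^2$ gradients [8]. The Bundle-GS (B-GS) method of Maleknia and Shamsi [20] combines sampling with aggregation. Their main theorem states that its iterates converge to a minimizer if one exists. Otherwise, the function values decrease to $\inf f$.

Woodworth and Srebro [27] asked how far the subgradient method can be improved when storage is limited. To our knowledge, the best bounds with linear storage are $O(\Gamma^2)$ and the bound $(C\ln\Gamma)^n$ of [3]. The latter helps only when $\Gamma$ is at least exponential in $n$. For feasibility problems with a separation oracle, Blanchard [2] showed that the exponent $2$ essentially cannot be improved with linear storage, unless the accuracy is extremely small.

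In this paper we modify B-GS and strengthen its main theorem as follows.

- The convergence conclusions of [20] remain valid for every convex $f$ (Theorem 1).
- Using only one aggregated and one new linearization, the method needs $\tilde O(\min\{\Gamma^2,\sqrt n\,\Gamma\})$ calls in expectation. It does not need to know $M$, $D$ or $\varepsilon$ (Theorem 2).
- The improvement persists when storage is counted in bits (Theorem 3).

For example, when $\Gamma=n^2$ the bound drops from $n^4$ to $\tilde O(n^{5/2})$. These bounds concern the modified method. We do not claim them for the original B-GS algorithm.

Several ingredients are borrowed. Alternating upper and lower bounds comes from level methods [1, 14], and reflection in a violated inequality goes back to Motzkin and Schoenberg [28]. Straight motion interrupted at a rate proportional to the uphill slope is the mechanism of the bouncy particle sampler [4, 23], whose accelerated mixing for convex potentials is studied in [19]. Redrawing the normal component of the direction appears in forward event-chain Monte Carlo [21]. Our key estimate, Lemma 3, is modeled on the fluctuation relations of statistical mechanics [10, 25]. The outer loop is an inexact proximal method with relative errors [9, 24]. Our contribution is to use such a motion to generate the multipliers of an aggregated linearization, and to derive the resulting complexity bound.

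Section 2 fixes notation, and Section 3 describes the method. Section 4 contains the convergence analysis. Section 5 treats storage in bits, and Section 6 concludes.

## 2 Preliminaries

We write $B(x,R)$ for the closed Euclidean ball and $a_\pm:=\max\{\pm a,0\}$. The set of minimizers of $f$ is $X^*$, and $f^*:=\inf f$. Constants in $O(\cdot)$ are absolute, and $\tilde O(\cdot)$ hides logarithmic factors.

For a convex $F:\mathbb R^n\to\mathbb R$, the oracle returns $F(x)$ and $g(x)\in\partial F(x)$, where $g$ is a fixed Borel selection. The map $g$ is monotone, locally bounded, and equal to $\nabla F$ almost everywhere. If $F$ is $1/t$-strongly convex with minimizer $p$, then

$$F(y)\ge F(p)+\|y-p\|^2/(2t)\quad\text{for all }y. \tag{2}$$

A *Rayleigh* variable $w$ has density $\varrho(w):=w_+e^{-w^2/2}$. Its mean is $\sqrt{\pi/2}$, its variance is $2-\pi/2$, and $w^2/2$ is exponential with mean $1$.

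## 3 The Reflected Bundle-Gradient Sampling (RB-GS) method

As in B-GS, an outer loop makes serious steps, and an improvement process builds an aggregated linearization from freshly sampled gradients. The auxiliary points, the aggregation weights and the outer parameter rules are different.

### 3.1 Improvement process

The process receives a convex function $F$, a point $\hat x$, a number $\varphi\ge F(\hat x)$, parameters $R,\eta>0$, and a budget $N\in\{64,128,256,\dots\}$. It looks for one of two outcomes:

- **(O1)** a point $s$ with $F(s)\le\varphi-\eta$;
- **(O2)** an affine function $\tilde\ell\le F$ with $\tilde\ell\ge\varphi-6\eta$ on $B(\hat x,R)$.

Set

$$\delta:=N^{-6},\quad J:=\frac{N^6}2,\quad \kappa:=\frac{N^2}{\eta},\quad H:=\min\{N,n\ln N\},\quad r:=\frac R{\sqrt{6H}},\quad L:=\varphi-5\eta .$$

For $0\le j\le J$, let $\tau_j:=1-j\delta\in[\frac12,1]$ and $h_j:=L+6\eta\tau_j$. The levels $h_j$ decrease from $\varphi+\eta$ to $\varphi-2\eta$. For a point $s$ and a direction $d$, define

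$$q_j(s,d):=\delta\kappa\,\mathbf 1_{\{F(s)>h_j\}}\big(\langle g(s),d\rangle+6\eta\big),\qquad 
\xi_j(s,d):=\frac{\tau_j\big(\langle g(s),d\rangle+6\eta\big)}{r\|g(s)\|}.$$

**Algorithm 1 (improvement process).**

1. Draw $s\in B(\hat x,R/N)$ and $z\in B(\hat x,R)$ uniformly and independently. Set $d:=z-s$, $A:=0$ and $\tilde\ell:=0$.
2. For $j=1,\dots,J$:
   - **(a)** Set $s:=s+\delta d$.
   - **(b)** With probability $\min\{1,q_j(s,d)_+\}$, make the following *null step*.
     - Put $\ell(y):=h_j+\langle g(s),y-s\rangle$. If $g(s)=0$, halt and return $\ell$.
     - Put $u:=\xi_j(s,d)$, draw an independent Rayleigh variable $w$, and set
     $$a:=\frac{r(u+w)}{\|g(s)\|},\qquad d:=d-\frac a{\tau_j}g(s),\qquad \tilde\ell:=\frac{A\tilde\ell+a\ell}{A+a},\qquad A:=A+a .$$
     - If this is the $N$-th null step, or if $\|s+\tau_jd-\hat x\|>4R$, halt. In that case return $\tilde\ell$ if $\tilde\ell(\hat x)-R\|\nabla\tilde\ell\|\ge\varphi-6\eta$, and report failure otherwise.
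3. Return $s$ if $F(s)\le\varphi-\eta$, and report failure otherwise.

At a null step we have $F(s)>h_j$, so $\ell\le F$. The weights $a$ are positive, so $\tilde\ell\le F$ as well. Hence every returned object satisfies (O1) or (O2). This includes the constant $\ell=h_j$ returned when $g(s)=0$.

We call $z:=s+\tau_jd$ the *trial point*. Step (a) moves $s$ towards $z$ and leaves $z$ fixed. At a null step,

$$\ell(z)-L=ru\|g(s)\|, \tag{3}$$

and $z$ is replaced by $z-ag(s)$. Thus $z$ passes from distance $ru$ on one side of the hyperplane $\{\ell=L\}$ to distance $rw$ on the other side. Until the process halts, its state belongs to

$$\Omega_j:=\{(s,d):\ s\in B(\hat x,4R),\ s+\tau_jd\in B(\hat x,4R)\}.$$

### 3.2 Locating the null steps

The loop over $j$ is not executed index by index. Suppose the state after index $i$ is $(s,d)$. Until the next null step, the probabilities in (b) are

$$\pi_j:=\min\{1,\,q_j(s+(j-i)\delta d,\,d)_+\},\qquad i<j\le J .$$

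This sequence is nondecreasing. Indeed, $\langle g,d\rangle+6\eta$ is nondecreasing along the ray, and once it is positive, convexity makes $F-h_j$ increase. We can therefore locate the next null step by thinning [15]. Start with $b:=J$ and repeat the following while $i<J$, keeping the sequence $(\pi_j)$ fixed.

1. Put $e:=\min\{i+b,J\}$. If $b\pi_e>1$, halve $b$ and repeat this step.
2. Mark each of $i+1,\dots,e$ independently with probability $1/b$, generating the marks in increasing order by geometric gaps. Accept a marked $j$ with probability $b\pi_j$, and stop at the first acceptance. If there is none, set $i:=e$.

Given that no earlier index was accepted, index $j$ is accepted with probability exactly $\pi_j$. So this procedure reproduces the law of Algorithm 1.

Steps (a) and (b) preserve absolute continuity of the law of $(s,d)$. Consequently, with probability 1, $F$ is differentiable at every point queried by the process. As in GS methods, an oracle for gradients is therefore enough.

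### 3.3 RB-GS algorithm

For a center $x_k$ and a stepsize $t_k$, put

$$F_k(y):=f(y)+\frac{\|y-x_k\|^2}{2t_k},\qquad p_k:=\operatorname{argmin}F_k,\qquad \theta_k:=\frac1{k+2}.$$

The point $p_k$ is used only in the analysis.

**Algorithm 2 (RB-GS).** The inputs are a point $x_0$ at which $f$ is differentiable and any $R_0>0$. If $\nabla f(x_0)=0$, stop. Otherwise set $t_0:=R_0/\|\nabla f(x_0)\|$ and $R:=R_0$. For $k=0,1,\dots$:

1. Set $\hat x:=x_k$.
2. While $R>\theta_k\|\hat x-x_k\|$, perform the following *inner iteration*.
   - Run Algorithm 1 with $F=F_k$, $\varphi=F_k(\hat x)$ and $\eta=R^2/(14t_k)$, trying $N=64,128,\dots$ until a run does not fail.
   - If it returns a point $s$, set $\hat x:=s$.
   - For either outcome, set $R:=\sqrt{6/7}\,R$.
3. *(Serious step.)* Set $x_{k+1}:=\hat x$, $t_{k+1}:=2t_k$ and $R:=4\|x_{k+1}-x_k\|$.

The method stores $x_k$, $\hat x$, $s$, $d$, the slope of $\tilde\ell$, the current query point and gradient, and $O(1)$ scalars. It performs $O(n)$ arithmetic operations per oracle call.

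## 4 Convergence analysis

We first analyze one run of Algorithm 1 and then turn to the outer loop.

**Lemma 1.** *A run of Algorithm 1 makes $O(N\ln N)$ oracle calls in expectation.*

*Proof.* The procedure of Section 3.2 is used at most $N$ times. In one use, $b$ is halved at most $\log_2J$ times, and at most one block is processed with $b=J$.

Suppose a value $b<J$ is first reached at position $i_0$. Then $\pi_{\min\{i_0+2b,J\}}>1/(2b)$. By monotonicity, every full block of length $b$ after the first two contains an acceptance with probability at least $1-e^{-1/2}>1/3$. A block that is not full is the last one. So the expected number of blocks for this $b$ is at most $5$.

Each block costs at most two calls in expectation. One use therefore costs $O(\ln J)=O(\ln N)$ calls. ∎

Let $u_i,w_i$ be the values of $u,w$ at the $i$-th null step. Define

$$Q:=\tfrac12\sum_i(w_i^2-u_i^2),$$

where the sum runs over the null steps completed so far. We write $Q_j,s_j,d_j$ for the values after index $j$, and $z_0$ for the initial trial point.

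**Lemma 2.** *After each completed null step, for all $y\in\mathbb R^n$,*

$$2A\big(L-\tilde\ell(y)\big)=\|z_0-y\|^2-\|z-y\|^2+2r^2Q. \tag{4}$$

*Proof.* Consider one null step with $g=g(s)$, and put $c:=(L-\ell(y))/\|g\|$. By (3), the component of $z-y$ along $g/\|g\|$ changes from $c+ru$ to $c-rw$. The orthogonal component is unchanged. Thus $\|z-y\|^2$ changes by

$$(c-rw)^2-(c+ru)^2=r^2(w^2-u^2)-2a\big(L-\ell(y)\big).$$

Summing over the null steps gives (4). ∎

The obvious estimate $Q\le\frac12\sum w_i^2\approx N$ leads to the classical rate. The next lemma shows that $Q$ is also at most of order $n\ln N$. We use the following hypothesis.

**Assumption 1.** For some $G\ge2$, we have $\|g\|\le G\eta/R$ on $B(\hat x,4R)$, and $N\ge12G\sqrt H$.

Since $H\ge4$, this gives $N\ge24G$. On $\Omega_j$ we have $\|d\|\le16R$, and therefore

$$|q_j|\le\delta N^2(16G+6)\le N^{-3}\quad\text{on }\Omega_j. \tag{5}$$

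Put $U_j:=\kappa(F(s_j)-h_j)_+$. Then

$$U_0=0,\qquad U_j-U_{j-1}\le q_j(s_j,d_{j-1}). \tag{6}$$

The first claim holds because $F(s_0)\le\varphi+G\eta/N\le h_0$. The second is clear if $F(s_j)\le h_j$. Otherwise, the subgradient inequality at $s_j$ gives

$$U_j-U_{j-1}\le\kappa\big(F(s_j)-F(s_{j-1})+6\eta\delta\big)\le\delta\kappa\big(\langle g(s_j),d_{j-1}\rangle+6\eta\big).$$

**Lemma 3.** *Let Assumption 1 hold, and let $\mathcal A_j$ be the event that the process has not halted by the end of index $j$. Then*

$$\mathbb E\big[e^{Q_j}\mathbf 1_{\mathcal A_j}\big]\le N^{2n+1},\qquad 0\le j\le J .$$

*Proof.* Define a measure on $\Omega_j$ by

$$\mu_j(E):=\mathbb E\big[e^{Q_j+U_j}\,\mathbf 1_{\mathcal A_j}\,\mathbf 1_{\{(s_j,d_j)\in E\}}\big].$$

Let $V$ be the volume of $B(0,R)$. We show by induction that $\mu_j$ has a Lebesgue density bounded by

$$C_j:=N^nV^{-2}(1+3N^{-6})^j .$$

For $j=0$ this follows from $Q_0=U_0=0$, because $(s,z)\mapsto(s,z-s)$ preserves volume.

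Let $j\ge1$, and write $C:=C_{j-1}$ and $q:=q_j$. Step (a) is a volume-preserving shear that maps $\Omega_{j-1}$ into $\Omega_j$. By (6), the weighted density after this step is at most $Ce^q$ on $\Omega_j$ and vanishes elsewhere. The mass that makes no null step thus has density at most $Ce^q(1-q_+)$.

To treat the remaining mass, fix $s$. If $F(s)\le h_j$, there is no null step. If $g(s)=0$, a null step halts the process. In all other cases $q=\beta\xi_j$, where

$$\beta:=\delta\kappa r\|g(s)\|/\tau_j$$

does not depend on $d$. Take $\xi_j$ and the component of $d$ orthogonal to $g(s)$ as affine coordinates for $d$.

At $\xi_j=u>0$, a null step occurs with probability $\beta u$. It leaves the orthogonal component fixed, moves $\xi_j$ to $-w$, and multiplies the weight by $e^{(w^2-u^2)/2}$. By (5), the weighted density arriving at $\xi_j=-w<0$ is at most

$$\int_0^\infty Ce^{N^{-3}}\cdot\beta u\cdot we^{-w^2/2}\cdot e^{(w^2-u^2)/2}\,du
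=Ce^{N^{-3}}\beta w=Ce^{N^{-3}}q_- ,$$

where $q$ is evaluated at the point of arrival.

Halting only removes mass. Hence the density of $\mu_j$ on $\Omega_j$ is at most

$$C\big[e^q(1-q_+)+e^{N^{-3}}q_-\big]. \tag{7}$$

For $q\ge0$ the bracket is at most $1$. For $-N^{-3}\le q<0$ it is at most

$$1+q^2/2+(e^{N^{-3}}-1)|q|\le1+3N^{-6}.$$

This completes the induction.

Finally, $\operatorname{vol}\Omega_j=16^n\tau_j^{-n}V^2\le32^nV^2$ and $U_j\ge0$. Therefore

$$\mathbb E[e^{Q_j}\mathbf 1_{\mathcal A_j}]\le\mu_j(\Omega_j)\le e^{3/2}(32N)^n\le N^{2n+1}.\qquad∎$$

**Lemma 4.** *Under Assumption 1, Algorithm 1 fails with probability at most $11/N$.*

*Proof.* We may draw $w_1,\dots,w_N$ in advance. Consider the following events.

1. $\sum_j q_j(s_j,d_{j-1})_+\le N^2$, where the sum runs over the indices reached.
2. $Q_j\le(2n+8)\ln N$ for every $j<J$ such that $\mathcal A_j$ occurs.
3. $\max_{i\le N}w_i^2/2\le2\ln N$.
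4. $\sum_{i\le N}w_i^2/2\le2N$.
5. $\sum_{i\le N}w_i\ge N$.

By (5), the expectation of the sum in event 1 equals the expected number of null steps, which is at most $N$. So event 1 fails with probability at most $1/N$. By Lemma 3 and Markov's inequality, event 2 fails with probability at most $JN^{-7}\le1/N$. A union bound gives $1/N$ for event 3. Chebyshev's inequality gives $1/N$ for event 4 and $7/N$ for event 5. Assume from now on that all five events occur.

If Step 3 is reached, then (6) and event 1 give $U_J\le N^2=\kappa\eta$. Hence $F(s_J)\le h_J+\eta=\varphi-\eta$, and the run succeeds. A halt with $g(s)=0$ is also a success.

Consider any other halt. Events 2 and 3 give $Q\le(2n+10)\ln N$, and event 4 gives $Q\le2N$. Thus $Q\le12H$, that is, $2r^2Q\le4R^2$. For $y\in B(\hat x,R)$, identity (4) yields

$$2A\big(L-\tilde\ell(y)\big)\le8R^2-\|z-y\|^2. \tag{8}$$

If $\|z-\hat x\|>4R$, the right side is less than $-R^2$, so $\tilde\ell(y)\ge L$.

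Otherwise $N$ null steps were made, and event 5 gives $A\ge rNR/(G\eta)$. Bounding the right side of (8) by $9R^2$, we obtain

$$L-\tilde\ell(y)\le\frac{9RG\eta}{2rN}=\frac{9\sqrt{6H}\,G}{2N}\,\eta\le\eta .$$

In both cases $\tilde\ell\ge L-\eta=\varphi-6\eta$ on $B(\hat x,R)$, so the run succeeds. ∎

**Corollary 1.** *Suppose that $G\ge2$ and $\|g\|\le G\eta/R$ on $B(\hat x,4R)$. Running Algorithm 1 with $N=64,128,\dots$ produces (O1) or (O2) with probability 1. The expected number of oracle calls is*

$$O\big(G\min\{G,\sqrt{n\ln G}\}\,\ln G\big).$$

*Proof.* The ratio $N/\sqrt H$ increases with $N$. So Assumption 1 holds for all budgets from some smallest value $N_*$ onward.

It holds when $N\ge144G^2$. If $n\ln G\le G^2$, it also holds for the first budget above $cG\sqrt{n\ln G}$, with $c$ a large absolute constant, since then $\ln N\le\ln(2cG^2)$. Hence

$$N_*=O\big(G\min\{G,\sqrt{n\ln G}\}\big).$$

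By Lemma 4, the budget $2^iN_*$ is reached with probability at most $4^{-i}$. By Lemma 1, the total expected cost is $O(N_*\ln N_*)$. ∎

Since subgradients are locally bounded, every inner iteration of Algorithm 2 ends with probability 1. From now on we assume that $\nabla f(x_0)\ne0$, since otherwise $x_0$ is optimal.

**Lemma 5.** *Whenever the condition in Step 2 of Algorithm 2 is tested,*

$$F_k(\hat x)\le f(x_k),\qquad F_k(\hat x)-F_k(p_k)\le\frac{R^2}{2t_k},\qquad\|\hat x-p_k\|\le R. \tag{9}$$

*Moreover, for all $y$,*

$$2t_k\big(f(\hat x)-f(y)\big)\le R^2+\|y-x_k\|^2-\|y-p_k\|^2-\|\hat x-x_k\|^2, \tag{10}$$

$$f(\hat x)-f(y)\le\frac{R^2}{2t_k}+\frac{\langle x_k-p_k,\hat x-y\rangle}{t_k}. \tag{11}$$

*Proof.* The first inequality in (9) holds by construction. By (2), the second implies both the third and (10). The right side of (10) equals

$$R^2+2\langle x_k-p_k,\hat x-y\rangle-\|\hat x-p_k\|^2,$$

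which gives (11). It remains to prove the second inequality in (9), which we do by induction.

Initially, the gap is at most $t_0\|\nabla f(x_0)\|^2/2=R_0^2/(2t_0)$.

An inner iteration starts with a gap of at most $7\eta$. Outcome (O1) reduces it to at most $6\eta$. Outcome (O2) shows that it is already at most $6\eta$, because $p_k\in B(\hat x,R)$. This justifies the update of $R$.

At a serious step, put $\sigma_k:=\|x_{k+1}-x_k\|$. Before the update of $R$ we have $R\le\sigma_k/2$ and $\|x_k-p_k\|\le3\sigma_k/2$. Using the affine minorant of $f$ given by (11), we get

$$F_{k+1}(x_{k+1})-\min F_{k+1}\le\frac{R^2}{2t_k}+\frac{t_{k+1}\|x_k-p_k\|^2}{2t_k^2}
=\frac{2R^2+4\|x_k-p_k\|^2}{2t_{k+1}}\le\frac{(4\sigma_k)^2}{2t_{k+1}}.\qquad∎$$

**Lemma 6.** *Suppose that $f(y)\le f(x_k)$ for all generated centers. Then, whenever the centers involved exist and $l\ge k$,*

$$\|x_l-y\|\le\sqrt2\,\|x_k-y\|,\qquad \sigma_k\le\sqrt2\,\|x_0-y\|,\qquad f(x_{k+1})-f(y)\le\frac{\|x_0-y\|^2}{t_k}.$$

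*Proof.* At a serious step $R\le\theta_k\sigma_k$, so (10) gives

$$\|y-p_k\|^2+(1-\theta_k^2)\sigma_k^2+2t_k\big(f(x_{k+1})-f(y)\big)\le\|y-x_k\|^2. \tag{12}$$

By (9), (12) and the Cauchy–Schwarz inequality,

$$\|y-x_{k+1}\|\le\|y-p_k\|+\theta_k\sigma_k\le(1-\theta_k^2)^{-1/2}\|y-x_k\| .$$

By (12), the last expression also bounds $\sigma_k$. Since $\prod_{k\ge0}(1-\theta_k^2)=1/2$, the first two claims follow. The third then follows from (12). ∎

With probability 1, one of two cases occurs.

*Case I.* Infinitely many serious steps are made.

*Case II.* For some $k$, the loop in Step 2 performs infinitely many inner iterations.

**Theorem 1.** *Let $f:\mathbb R^n\to\mathbb R$ be convex. In Case I, $f(x_k)\downarrow f^*$, and if $X^*\ne\emptyset$, then $\{x_k\}$ converges to a point of $X^*$. In Case II, the last center belongs to $X^*$.*

*Proof.* In Case I, the values decrease by (9). Since $t_k\to\infty$, Lemma 6 excludes any $y$ with $f(y)<\inf_kf(x_k)$. Hence $f(x_k)\downarrow f^*$. If $X^*\neq\emptyset$, Lemma 6 shows that the sequence is bounded, so it has a cluster point $\tilde x\in X^*$. The first estimate of Lemma 6 with $y=\tilde x$ gives $x_k\to\tilde x$.

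In Case II, every inner iteration starts with

$$\|x_k-p_k\|\le\|x_k-\hat x\|+R\le(k+3)R, \tag{13}$$

and $R\to0$. Thus $x_k=p_k$, which means $0\in\partial f(x_k)$. ∎

We now come to the main result.

**Theorem 2.** *Let $f:\mathbb R^n\to\mathbb R$ be convex with $X^*\ne\emptyset$. Put $D:=\operatorname{dist}(x_0,X^*)+R_0$, and let $M$ bound the norms of the subgradients of $f$ on $B(x_0,33D)$. For $0<\varepsilon\le MD$, set*

$$\Gamma:=\frac{MD}\varepsilon,\qquad\Lambda:=1+\ln\frac{\Gamma D}{R_0}.$$

*Let $T(\varepsilon)$ be the number of oracle calls after which the current point of Algorithm 2 always satisfies $f(\hat x)\le f^*+\varepsilon$. Then*

$$\mathbb E\,T(\varepsilon)=O\big(\min\{\Gamma^2,\ \sqrt n\,\Gamma\}\,\Lambda^5\big).$$

*Proof.* Let $x^*$ be the minimizer nearest to $x_0$. By Lemma 6 and the nonexpansiveness of the proximal map,

$$\|p_k-x^*\|\le\sqrt2D,\qquad R\le6D,\qquad\|\hat x-x^*\|\le\sqrt2D+R\le8D .$$

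In particular, $B(\hat x,4R)\subset B(x_0,33D)$.

Let $K$ be the first index with $t_K\ge D^2/\varepsilon$. Since $t_0\ge R_0/M$, we have $K=O(\Lambda)$. Call an inner iteration *relevant* if at its start

$$k\le K\qquad\text{and}\qquad9(k+3)DR/t_k>\varepsilon. \tag{14}$$

We claim that $f(\hat x)\le f^*+\varepsilon$ holds from the start of the first irrelevant inner iteration onward. If $k>K$, this follows from Lemma 6 and (9). Otherwise, (11) and (13) give

$$f(\hat x)-f^*\le\frac{R^2}{2t_k}+\frac{8(k+3)DR}{t_k}\le\frac{9(k+3)DR}{t_k}\le\varepsilon .$$

For this $k$, the vector $x_k-p_k$ is fixed and $R$ only decreases. So the bound also holds for all later values of $\hat x$ up to and including $x_{k+1}$. It persists afterwards by (9). This proves the claim.

In a relevant iteration,

$$\frac{R_0}{9(K+3)\Gamma}<R\le6D .$$

Since $R$ decreases geometrically for fixed $k$, there are $O(\Lambda)$ relevant iterations for each $k$, and $O(\Lambda^2)$ in total.

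On $B(\hat x,4R)$, the subgradients of $F_k$ have norm at most $M+(k+6)R/t_k$. By (14), Corollary 1 applies to each relevant iteration with

$$G=14\big(Mt_k/R+k+6\big)=O(\Lambda\Gamma),\qquad\ln G=O(\Lambda).$$

Conditionally on the past, its expected cost is therefore $O(\Lambda^3\Gamma\min\{\Gamma,\sqrt n\})$. Summing over the relevant iterations proves the theorem. ∎

**Remark 1.** By the lower bound of [22], Theorem 2 is optimal up to logarithms when $\Gamma\le\sqrt n$, even among methods with unlimited storage. Taking $\Gamma=\sqrt n$ also shows that no bound $\tilde O(n^c\,\Gamma)$ with $c<1/2$ can hold for all $n$ and $\Gamma$.

## 5 Storage in bits

So far we have counted real numbers. We now show that the gain does not depend on unlimited precision. Following the viewpoint of [27], we count the bits carried from one oracle call to the next. Computations between calls are unrestricted and may use fresh randomness. The oracle returns the value and an arbitrary fixed subgradient.

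**Theorem 3.** *Let $0<\varepsilon\le\min\{1/2,n^{-1/2}\}$. There is a randomized algorithm that stores $O(n\ln(1/\varepsilon))$ bits and has the following property. For every convex $1$-Lipschitz $f:\mathbb R^n\to\mathbb R$ with $f(0)=0$, it makes*

$$O\big(\sqrt n\,\varepsilon^{-1}\ln^{3/2}(1/\varepsilon)\big)$$

*oracle calls in expectation, and returns an $\varepsilon$-minimizer of $f$ over $B(0,1)$ with probability at least $0.9$.*

*Proof.* **A rounded process.** Put $\zeta:=N^{-6}$, and let $\gamma$ be the largest integer power of two with $\sqrt n\,\gamma\le r\zeta$. Consider the lattice

$$\mathcal L:=(\hat x+\delta\gamma\mathbb Z^n)\times\gamma\mathbb Z^n .$$

We change Algorithm 1 in two places.

- The initial pair $(s,d)$ is uniform among the points of $\mathcal L$ with $s\in B(\hat x,R/N)$ and $s+d\in B(\hat x,R)$.
- Each increment $ag(s)/\tau_j$ is rounded to a nearest point of $\gamma\mathbb Z^n$ by a fixed rule.

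The state stays in $\mathcal L$, and step (a) is a bijection of $\mathcal L$. Lemma 1 and inequalities (5) and (6) are unaffected.

**Lemma 3 remains valid.** Replace densities by point masses, and let $C$ bound the weighted masses after index $j-1$. Fix $s$ and an arrival direction $d'$ with $(s,d')\in\Omega_j$, and put $\xi':=\xi_j(s,d')$.

For each value of $\alpha=u+w$, the rounded update is a translation of $\gamma\mathbb Z^n$. So exactly one direction is sent to $d'$. Rounding changes $\xi_j$ by at most $\zeta$, so the corresponding values of $u$ and $w$ satisfy

$$|w+\xi'|\le\zeta,\qquad|u-\alpha-\xi'|\le\zeta .$$

The weighted mass arriving at $d'$ is therefore at most

$$Ce^{N^{-3}}\int\beta\,w_+\varrho(u)\,d\alpha\le Ce^{N^{-3}}\beta(\xi'_-+\zeta)(1+2\zeta).$$

Here we used $\int\sup_{|e|\le\zeta}\varrho(\alpha+e)\,d\alpha\le1+2\zeta$, which holds because $\varrho$ is a unimodal density bounded by $1$.

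Since $\beta\le1$ and $\beta\xi'_-=q_-\le N^{-3}$, the bracket in (7) grows by at most $2\zeta$. The weighted masses thus never exceed $(1+5N^{-6})^J\le13$ times the initial point mass.

In each of the balls involved, the number of lattice points is between $0.99^n$ and $1.01^n$ times the ratio of the ball volume to the cell volume. So the total weighted mass is at most $13(64N)^n\le N^{2n+1}$.

**Lemma 4 remains valid.** Each rounding moves $z$ by at most $R\zeta$. Before the last null step, it increases $\|z-y\|^2$ by at most $10R^2\zeta$ for $y\in B(\hat x,R)$. At the last null step, use the unrounded $z$ in (8). The right side of (8) then increases by at most $10NR^2\zeta$, and so stays below $9R^2$. If the halt is caused by leaving the ball, then $\|z-y\|\ge(3-\zeta)R$, and the right side stays negative. These are the only two facts about (8) used in Lemma 4.

**The algorithm.** Put $F:=f+2\operatorname{dist}(\cdot,B(0,1))$. This function is convex and $3$-Lipschitz. Its value at any point is at least the value of $f$ at the projection of that point onto $B(0,1)$. Hence $\min F=\min_{B(0,1)}f\ge-1$. Also, $F(x)\le0$ implies $\|x\|\le2$.

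Start with $\hat x=0$ and $\varphi=0$. In round $i=0,1,\dots$, run the rounded process once with

$$R=3,\qquad\eta_i=\tfrac17(6/7)^i,\qquad G_i=9/\eta_i,$$

and with the smallest budget $N_i$ that satisfies Assumption 1. If the process returns a point $s$, set $\hat x:=s$ and $\varphi:=\varphi-\eta_i$. Otherwise change nothing. The quantities $A$ and $\tilde\ell$ are needed only in the analysis and are not stored.

We always have $F(\hat x)\le\varphi\le0$, so $B(\hat x,3)$ contains a minimizer of $F$. If no run fails, induction using (O1) and (O2) gives $\varphi\le\min F+7\eta_i$ at the start of round $i$. Stop when $7\eta_i\le\varepsilon$, and return the projection of $\hat x$ onto $B(0,1)$.

Since $N_i\ge24G_i$, the probability of any failure is at most $\sum_i11/N_i\le77/1512<0.1$. The $G_i$ grow geometrically up to $O(1/\varepsilon)$. Lemma 1 and the bound on $N_*$ in the proof of Corollary 1 therefore give the stated number of calls.

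Between calls we keep $\hat x$, $s$, $d$, finitely many counters, and one bit per round to determine $\varphi$. Each gradient is used immediately and then discarded. The stored coordinates are bounded dyadic numbers. Since $N_i=O(\varepsilon^{-2})$ and $n\le\varepsilon^{-2}$, each coordinate and each counter needs $O(\ln(1/\varepsilon))$ bits. ∎

## 6 Conclusion

We replaced the improvement process of the B-GS method by randomized reflections of the trial point. The resulting descent method keeps the convergence conclusions of [20] and linear storage. Its complexity $\tilde O(\min\{\Gamma^2,\sqrt n\,\Gamma\})$ improves on the quadratic bound once $\Gamma$ exceeds $\sqrt n$ by logarithmic factors. Theorem 3 shows that the obstruction proved in [2] for feasibility problems does not extend to convex minimization.

We have not optimized the constants or logarithmic factors, and we have not tested the method numerically. We leave open whether linear storage permits a bound $\operatorname{poly}(n)\,\Gamma^c$ with $c<1$.
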